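# The Parallel Complexity of Lipschitz Discrete Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel-in-time iteration samples a continuous diffusion model in polylogarithmically many rounds when its score is Lipschitz in the Euclidean norm. For masked discrete diffusion, such a guarantee is known under a much stronger $\ell_1$ condition. We determine the complexity under every $\ell_p$ condition. If a denoiser on $d$ tokens is $L$-Lipschitz in $\ell_p$, the optimal number of rounds of polynomially many evaluations is
$$\widetilde\Theta\Big(\min\big\{d,\;L^{2p/(p+1)}d^{(p-1)/(p+1)}\big\}\Big).$$
The Euclidean case gives $\widetilde\Theta(d^{1/3})$ for constant $L$, so the continuous theory does not carry over. Both bounds are governed by one parameter, the *clipped sensitivity* $\Gamma$. We give a sampler that reproduces the sequential law exactly in $O((1+\Gamma)\log^4 d)$ expected rounds and $O(d\log d)$ expected evaluations, for any vocabulary. It also tolerates non-smooth estimation errors that force ordinary Picard iteration to run for nearly $\sqrt d$ rounds. The lower bounds hold against all algorithms, with binary tokens. In the Euclidean case they persist even if a constant fraction of the output may be wrong.

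## 1 Introduction

Masked diffusion models generate a string by filling in hidden tokens with a learned denoiser [1, 2, 3]. Sampling such a model faithfully takes one evaluation per token, and each evaluation waits for the previous one [4]. For continuous diffusion, Picard iteration removes this bottleneck. A score that is Lipschitz in the Euclidean norm can be integrated in polylogarithmically many parallel rounds [5, 6, 7, 8, 9].

Yao, Zhou, Han, Huang and Sugiyama [10] recently brought Picard iteration to masked diffusion. They obtain polylogarithmic depth when changing one token moves the predictions by $O(1)$ in $\ell_1$, summed over all positions, and they offer this condition as the counterpart of a Lipschitz score. The two conditions are far apart. A Euclidean-Lipschitz network may move each of its $d$ predictions by $d^{-1/2}$, which is a change of $\sqrt d$ in $\ell_1$. An estimation error that costs only $O(1)$ nats per sequence can do the same. We therefore ask:

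> *How many rounds does discrete diffusion need under the regularity that suffices for continuous diffusion?*

### 1.1 Our contributions

- **An exact sampler.** We introduce the clipped sensitivity $\Gamma$, which never exceeds the $\ell_1$ sensitivity and can be polynomially smaller. Algorithm 1 samples exactly in $O((1+\Gamma)\log^4d)$ expected rounds (Theorem 4.4). Parallelization adds no KL error, so this also supplies the KL-level guarantee left as future work in [10].

- **The optimal complexity in every $\ell_p$ norm.** We prove matching lower bounds up to logarithmic factors (Theorem 4.5, Corollary 4.6). Among $\ell_p$ conditions, only $p=1$ guarantees polylogarithmic depth. A uniform estimation error $\varepsilon$ per state adds $\widetilde\Theta(\varepsilon)$ rounds.

- **A barrier for coarse approximation.** There is a Euclidean-Lipschitz network with small per-token loss whose sequential samples are close to the data. Any algorithm with $d^{1/3}/\mathrm{polylog}(d)$ rounds can be forced to Wasserstein error $\Omega(d)$ on such a network (Theorem 4.7).

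- **A barrier for ordinary Picard iteration.** Converging to the sequential trajectory can take $\widetilde\Omega(\sqrt d)$ rounds on networks that Algorithm 1 samples in $O(\log^4 d)$ rounds (Proposition 4.8).

**Table 1.** Parallel rounds. Tildes hide logarithmic factors, and the bounds for masked models are capped at $d$.

| Setting | Assumption | Upper bound | Lower bound |
|---|---|---|---|
| Continuous [7, 8] | Euclidean, $L=O(1)$ | $\mathrm{polylog}(d)$ | |
| Masked [10] | $\ell_1$, $L=O(1)$ | $\mathrm{polylog}(d)$ | |
| Masked [11, 12] | exact conditionals | $\widetilde O(\sqrt d)$ | $\widetilde\Omega(d^{1/3})$ |
| **Masked, this work** | clipped sensitivity $\Gamma$ | $\widetilde O(\Gamma)$ | $\widetilde\Omega(\Gamma)$ |
| **Masked, this work** | Euclidean, constant $L$ | $\widetilde O(d^{1/3})$ | $\widetilde\Omega(d^{1/3})$ |
| **Masked, this work** | within $\varepsilon$ of $L$-Lipschitz in $\ell_p$ | $\widetilde O\big(L^{\frac{2p}{p+1}}d^{\frac{p-1}{p+1}}+\varepsilon\big)$ | matching |

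### 1.2 Technical Overview: From Following Every Change to Ignoring the Small Ones

In a continuous model, changing a drift by $a$ moves the state by about $a$. In a discrete model, changing a probability by $a$ flips a token with probability about $a$, which is a root-mean-square movement of $\sqrt a$. This square root destroys Euclidean contraction.

A sampler can respond to a change of size $a$ in two ways. It can follow the change and create about $a$ new disagreements. It can also ignore the change and pay about $a^2$ in a final likelihood-ratio test. When two drafts differ in $D$ places, the first cost should be measured relative to $D$. The cheaper response therefore costs $\min\{a/D,a^2\}$, and $\Gamma$ is the sum of these costs. Our iteration ignores relative changes below a threshold, and doubles the threshold each time the number of disagreements halves. One verification step then removes all bias.

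For the lower bound, the denoiser steers a few partial sums of the tokens along a secret random path. Away from a thin tube around the path, it returns fair coins. A parallel algorithm cannot locate the tube beyond the next turn. Euclidean regularity permits about $d^{1/3}$ turns.

### 1.3 Other Related Work

**Parallel discrete sampling.** Anari, Gao and Rubinstein [11] and Anari et al. [12] treat conditionals of a true distribution, without smoothness. Their analyses use consistency between conditionals, which a learned denoiser need not have. The quadratic saving from testing a whole block at once is central to [12]. Liu and Yin [13] parallelize single-site dynamics when the entrywise worst-case influence matrix has bounded operator norm. That hypothesis allows no cancellation between influences, and Euclidean Lipschitz continuity does not imply it.

**Drafting and verification.** Tolerances for Picard iteration appear in [5], and Teng et al. [14] combine Jacobi iteration with token-level acceptance. Our verification step is the block verification of Sun et al. [15]. We reprove its exactness because our drafts depend on hidden seeds, and we bound its rejection probability in Hellinger distance. Our shared-seed coupling is standard [16, 17].

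**Lower bounds.** Hidden random paths and round-by-round hiding go back to Aldous [18] and Nemirovski [19]. Recent round lower bounds for continuous sampling appear in [20, 21]. For masked diffusion, Chen and Wang [22] bound the total number of queries, and Wen et al. [23] bound the depth of samplers that commit tokens independently. We allow arbitrary algorithms and hold the Lipschitz constant fixed.

## 2 Preliminaries on Discrete Diffusion Models

### 2.1 Masking Diffusion

Let $d\ge2$. A state is $z\in([S]\cup\{\mathrm{MASK}\})^d$. A *denoiser* $\pi$ assigns a distribution $\pi_i(\cdot\mid z)$ on $[S]$ to each masked position $i$. These distributions need not be the conditionals of any joint law.

The *sequential sampler* starts from the fully masked state. It repeatedly chooses a uniform masked position $i$ and fills it from $\pi_i(\cdot\mid z)$. This is the first-hitting sampler [4], the fine-grid limit of $\tau$-leaping. We write $\nu_\pi$ for its output law.

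For a data distribution $\mu$, the *excess loss* is
$$\mathcal E(\mu,\pi)=\sum_{t=0}^{d-1}\mathbb E\,\mathrm{KL}\big(\mu_{i_{t+1}}(\cdot\mid z_t)\,\|\,\pi_{i_{t+1}}(\cdot\mid z_t)\big),$$
where a sample of $\mu$ is revealed in uniform order $i_1,\dots,i_d$ and $z_t$ shows its first $t$ tokens. This is the usual training objective minus its minimum [3]. The chain rule and data processing give $\mathrm{KL}(\mu\|\nu_\pi)\le\mathcal E(\mu,\pi)$.

### 2.2 Parallel Rounds and Shared Randomness

A *query* at $z$ returns every $\pi_i(\cdot\mid z)$. A *round* is a batch of at most $Q$ queries, chosen using earlier answers. Our lower bounds allow unlimited computation between rounds.

We write $d_H$ for Hamming distance and $W_1$ for the corresponding Wasserstein distance. The Hellinger distance is $H(q,r)=\|\sqrt q-\sqrt r\|_2$, so $\|q-r\|_1\le2H(q,r)$.

A *seed* $U=(U(c))_{c\in[S]}$ consists of independent standard exponential variables. For a nonzero weight vector $w\ge0$, set $\mathrm{Draw}(w,U)=\arg\min_c U(c)/w(c)$. Its law is $w/\|w\|_1$.

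**Lemma 2.1 (Shared seeds, see [16, 17]).**
$$\mathbb P\big(\mathrm{Draw}(w,U)\ne\mathrm{Draw}(w',U)\big)\le 2\|w-w'\|_1/\|w\|_1 .$$

*Proof.* Let $q,q'$ be the normalized vectors. If $q(c),q'(c)>0$, both draws equal $c$ with probability
$$\Big(\sum_{c'}\max\Big\{\frac{q(c')}{q(c)},\frac{q'(c')}{q'(c)}\Big\}\Big)^{-1}\ge\frac{\min\{q(c),q'(c)\}}{1+\mathrm{TV}(q,q')}.$$
Summing over $c$ shows that they differ with probability at most $\|q-q'\|_1\le2\|w-w'\|_1/\|w\|_1$. ∎

## 3 Parallel Sampling by Lazy Picard Iteration: Algorithm 1

For $u,v\ge0$, define the *relative change*
$$\rho(u,v)=\frac{|u-v|}{\max\{u,v\}},\qquad \rho(0,0)=0 .$$
It satisfies the triangle inequality, because $1-\rho(u,w)\ge(1-\rho(u,v))(1-\rho(v,w))$. Given positions $i_1,\dots,i_m$ and $x\in[S]^m$, let $z\oplus x_{<j}$ be $z$ with position $i_l$ set to $x_l$ for every $l<j$.

---

**Algorithm 1: Lazy Picard sampler**

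**Input:** a denoiser $\pi$ and a number $\Gamma\ge1$.

Set $K=\lceil\log_2d\rceil$, $s_k=2^{K+1-k}$ and $M=256\,\Gamma(K+1)^2$. Start from the fully masked state $z$. While $z$ has $n\ge1$ masked positions, run the following block.

1. Set $m=\max\{1,\lfloor n/M\rfloor\}$. Draw masked positions $i_1,\dots,i_m$ uniformly without replacement, and independent seeds $U_1,\dots,U_m$. Set $x^0=(1,\dots,1)$.

2. For $k=0,\dots,K$, and for all $j\le m$ in parallel:
   - Query $f_j^k=\pi_{i_j}(\cdot\mid z\oplus x^k_{<j})$.
   - If $k<K$, set $x_j^{k+1}=\mathrm{Draw}(w_j^k,U_j)$, where
$$w_j^k(c)=\begin{cases}f_j^k(c)&\text{if }k=0\text{ or }\rho\big(f_j^k(c),f_j^{k-1}(c)\big)>1/s_k,\\ w_j^{k-1}(c)&\text{otherwise.}\end{cases}$$

3. Put $x=x^K$, $q_j=w_j^{K-1}/\|w_j^{K-1}\|_1$, $r_j=f_j^K$ and $\alpha_0=1$. For $j\le m$, compute
$$\alpha_j=\min\Big\{1,\alpha_{j-1}\frac{r_j(x_j)}{q_j(x_j)}\Big\},\qquad e_j=(\alpha_{j-1}r_j-q_j)_+,\qquad \bar e_j=\|e_j\|_1 .$$

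4. Toss $m+1$ independent coins. Coin $j\le m$ shows heads with probability $\bar e_j/(\bar e_j+1-\alpha_{j-1})$, where $0/0=1$. Coin $m+1$ shows heads with probability $\alpha_m$. Let $J$ be the index of the last head.

5. Commit $x_1,\dots,x_{J-1}$ to $z$. If $J\le m$, also fill position $i_J$ from $e_J/\bar e_J$.

**Output:** $z$.

---

**Lazy update.** Step 2 takes $K+1$ rounds. Ordinary Picard iteration would always set $w_j^k=f_j^k$. Here an entry is refreshed only when its relative change exceeds $1/s_k$. The draft need not approach the sequential trajectory with the same seeds.

**Verification.** Steps 3–5 make no queries. Coin 1 always shows heads, so $J$ is defined and each block commits at least one token. The event that $J=j$ and $\bar e_j=0$ has probability zero, by (B.1).

## 4 Theoretical Guarantees

### 4.1 Assumptions

Call two states *aligned* if they have the same masked positions. Sums over $i$ in this subsection run over those positions.

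**Definition (Clipped sensitivity).** For $D\ge1$, let
$$\varphi_D(u,v)=|u-v|\,\min\{\rho(u,v),\,1/D\}.$$
The clipped sensitivity of $\pi$ is
$$\Gamma(\pi)=\max_{z\ne z'\ \mathrm{aligned}}\ \sum_i\sum_{c\in[S]}\varphi_{d_H(z,z')}\big(\pi_i(c\mid z),\pi_i(c\mid z')\big).$$

**Definition (Lipschitz and close denoisers).** For $1\le p<\infty$, a denoiser is *$L$-Lipschitz in $\ell_p$* if all aligned $z,z'$ satisfy
$$\sum_i H\big(\pi_i(\cdot\mid z),\pi_i(\cdot\mid z')\big)^p\le L^p\,d_H(z,z').$$
Two denoisers $\pi,\pi^\circ$ are *$\varepsilon$-close* if $\sum_iH(\pi_i(\cdot\mid z),\pi^\circ_i(\cdot\mid z))^2\le\varepsilon$ for every $z$.

The Hellinger distance between two softmax outputs is at most half the sup-norm distance between their logits. The Lipschitz condition therefore holds whenever the map from one-hot inputs to logits is $L$-Lipschitz in $\ell_p$. The case $p=2$ is the assumption used in continuous diffusion.

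**Proposition 4.1 (Bounds on the clipped sensitivity).**

(a) If $\sum_i\|\pi_i(\cdot\mid z)-\pi_i(\cdot\mid z')\|_1\le L\,d_H(z,z')$ for aligned states, then $\Gamma(\pi)\le L$.

(b) If $\pi$ is $L$-Lipschitz in $\ell_p$, then $\Gamma(\pi)\le4L^{2p/(p+1)}d^{(p-1)/(p+1)}$.

(c) If $\pi$ and $\pi^\circ$ are $\varepsilon$-close, then $\Gamma(\pi)\le9\Gamma(\pi^\circ)+72\varepsilon$.

The score-sensitivity condition of [10] implies the hypothesis of (a). Part (c) requires no smoothness of the error $\pi-\pi^\circ$. The proof is in Appendix A.1.

### 4.2 Picard Convergence

**Theorem 4.2 (Lazy Picard convergence).** Suppose $\Gamma(\pi)\le\Gamma$. In every block, conditionally on the earlier blocks,
$$\mathbb E\,d_H(x^k,x^{k-1})\le s_k\quad(1\le k\le K),\qquad\sum_{j=1}^m\mathbb E\,H(q_j,r_j)^2\le\frac1{16}.$$

The first bound controls the changes that are followed, and the second controls those that are ignored. The proof is in Appendix A.2.

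### 4.3 Total Complexity of Algorithm 1

**Lemma 4.3 (Verification).** For any denoiser, running one block and then the sequential sampler has the same law as running the sequential sampler alone. Moreover,
$$\mathbb P(J\le m)\le2\Big(\sum_{j=1}^m\mathbb E\,H(q_j,r_j)^2\Big)^{1/2}.$$

**Theorem 4.4 (Complexity of the lazy Picard sampler).** For every denoiser, Algorithm 1 outputs an exact sample of $\nu_\pi$. If $\Gamma(\pi)\le\Gamma$, it uses $O(\Gamma\log^4d)$ rounds and $O(d\log d)$ queries in expectation, with at most $d$ queries per round. With probability at least $1-\delta$, it uses $O(\Gamma\log^4d+\log d\,\log(1/\delta))$ rounds. All constants are universal.

In particular, underestimating $\Gamma$ affects only the running time. Both results are proved in Appendix B.

**Remark (Other discrete diffusions).** Suppose each of $N$ steps redraws a uniformly chosen coordinate from a kernel that depends on the step and the state. Uniformization puts uniform-state and remasking samplers with bounded rates in this form. Define $\Gamma$ using all steps, all coordinates and all pairs of states. The proofs use two facts about the dynamics: the next position is uniform among at least $n/2$ candidates, and drafts differing in $D$ draws give states at distance at most $D$. They therefore apply with $n=d$ and give exact sampling in $O((1+\Gamma N/d)\log^3d)$ expected rounds.

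### 4.4 Lower Bounds

Here the tokens are $\pm1$, MASK is encoded as $0$, and $b_i(z)$ is the mean of $\pi_i(\cdot\mid z)$. The letters $c,C$ denote positive universal constants.

**Theorem 4.5 (Round lower bound).** Let $R$ be an integer with $1\le R\le c\,d/\ln^2(Qd)$. For every algorithm with fewer than $R$ rounds of $Q$ queries, there is a binary denoiser such that, for all states $z,z'$,
$$|b_i(z)|\le\min\Big\{\frac12,\ C\ln(Qd)\sqrt{R/d}\Big\},\qquad\sum_i|b_i(z)-b_i(z')|\le CR\,d_H(z,z'),$$
and the algorithm's output is at total variation distance at least $1-1/d$ from $\nu_\pi$.

This denoiser has $\Gamma(\pi)=O(R)$, so the linear dependence on $\Gamma$ in Theorem 4.4 is optimal. Because its biases are also small, the same instance is extremal in every $\ell_p$.

**Corollary 4.6 (Optimal parallel complexity).** Consider the denoisers that are $\varepsilon$-close to one that is $L$-Lipschitz in $\ell_p$, where $\varepsilon\ge0$. Put
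$$R_\star=\min\big\{d,\ L^{2p/(p+1)}d^{(p-1)/(p+1)}+\varepsilon\big\}.$$
All of them can be sampled exactly in $O((1+R_\star)\log^4d)$ expected rounds. Every algorithm with fewer than $\lfloor cR_\star/\ln^2(Qd)\rfloor$ rounds has total variation error at least $1-1/d$ on one of them, even for $S=2$.

Total variation is a demanding metric. The Euclidean barrier also holds for a much weaker goal.

**Theorem 4.7 (Coarse approximation).** Fix $0<\delta\le1/20$. Let $d$ be sufficiently large and $Q\le\exp(d^{1/3})$. For every algorithm with at most $c\,\delta\,(d/\ln^2(Qd))^{1/3}$ rounds, there are a product distribution $\mu$ on $\{\pm1\}^d$ and a denoiser $\pi$ that is $C\delta^{-1/2}$-Lipschitz in $\ell_2$, such that
$$\mathcal E(\mu,\pi)\le\delta d,\qquad W_1(\nu_\pi,\mu)\le2\delta d,\qquad W_1(\mathrm{output},\mu)\ge d/9 .$$

Finally, ordinary Picard iteration converges to the sequential output with the same order and seeds. That target is itself too expensive.

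**Proposition 4.8 (Reproducing the seeds).** Let $d\ge4$ be even and $0<\varepsilon\le1$. Let $R$ be a positive integer with $R\lceil3\log_2(Qd)\rceil\le\sqrt{\varepsilon d}/4$. Consider any algorithm that is given the random order and seeds and uses fewer than $R$ rounds. There is a denoiser, $\varepsilon$-close to an exact denoiser of $\ell_1$ sensitivity $2$, on which the algorithm returns the sequential output with probability at most $1/d+e^{-\sqrt{\varepsilon d}/16}$.

By Proposition 4.1, Algorithm 1 samples this denoiser exactly in $O(\log^4d)$ expected rounds. The results of this subsection are proved in Appendix C.

## 5 Discussion and Conclusion

Up to logarithmic factors, the clipped sensitivity gives the worst-case parallel complexity of masked diffusion for every $\ell_p$ class. Euclidean regularity yields a polynomial speedup, from $d$ rounds to about $d^{1/3}$. It does not yield the exponential speedup available in continuous diffusion.

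Our lower bounds concern learned denoisers that are not exact conditionals. They leave open the complexity for a Euclidean-Lipschitz network whose excess loss is $O(1)$ for the whole sequence. We have not optimized constants or logarithms, and we report no experiments. Measuring $\Gamma$ on trained models would show how much of their sensitivity can be ignored.

## A Proofs of results in Sections 4.1 and 4.2

Since $\varphi_1(u,v)=(u-v)^2/\max\{u,v\}$, we have
$$(\sqrt u-\sqrt v)^2\le\varphi_1(u,v)\le4(\sqrt u-\sqrt v)^2. \tag{A.1}$$
Directly from the definition, for $s,D\ge1$,
$$\varphi_s\le\max\{1,D/s\}\,\varphi_D. \tag{A.2}$$

### A.1 Proof of Proposition 4.1

Fix aligned states at distance $D\ge1$.

(a) This follows from $\varphi_D(u,v)\le|u-v|/D$.

(b) Let $H_i$ be the Hellinger distance at position $i$, and put $a=2/(p+1)\in(0,1]$. By (A.1) and $\|q-r\|_1\le2H(q,r)$, position $i$ contributes at most
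$$4\min\{H_i^2,H_i/D\}\le4(H_i^2)^{1-a}(H_i/D)^a=4(H_i^p/D)^a,$$
where we used $2-a=pa$. By concavity, the sum over $i$ is at most $4d^{1-a}L^{pa}$.

(c) We first show that any $u_0,u_1,u_2,u_3\ge0$ satisfy
$$\varphi_D(u_0,u_3)\le9\sum_{l=0}^2\varphi_D(u_l,u_{l+1}).$$
Let $I$ be the interval between $u_0$ and $u_3$. The three intervals between consecutive points cover $I$. One of them therefore contains an interval $[v,v']\subseteq I$ of length at least $|I|/3$. Then $\rho(v,v')\ge\rho(u_0,u_3)/3$, so $\varphi_D(v,v')\ge\varphi_D(u_0,u_3)/9$. The claim follows because $\varphi_D$ increases when its interval is enlarged.

Apply this to $\pi_i(c\mid z)$, $\pi_i^\circ(c\mid z)$, $\pi_i^\circ(c\mid z')$, $\pi_i(c\mid z')$, and sum over $i$ and $c$. The middle terms total at most $\Gamma(\pi^\circ)$. Each outer sum is at most $4\varepsilon$, by $\varphi_D\le\varphi_1$ and (A.1). ∎

### A.2 Proof of Theorem 4.2

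If $m=1$, all the $f_1^k$ coincide and $q_1=r_1$, so both claims hold. Assume $m>1$. Then $m\le n/M\le n/2$, and
$$\beta:=\frac{4m\Gamma}n\le\frac1{64(K+1)^2}.$$

Let $\mathcal F_j$ be generated by $(i_l,U_l)_{l\le j}$, and let $\mathcal G_j$ be generated by $\mathcal F_{j-1}$ and $i_j$. By induction on $k$, the vectors $f_j^k,w_j^k$ are $\mathcal G_j$-measurable and $x_j^k$ is $\mathcal F_j$-measurable. The seed $U_j$ is independent of $\mathcal G_j$.

**Step 1: the weights stay close to the predictions.** For $0\le k<K$, we claim that
$$\rho\big(w_j^k(c),f_j^k(c)\big)\le1/s_{k+1}\le1/2. \tag{A.3}$$
The left side is zero when $k=0$ or the entry is refreshed. Otherwise, induction and the triangle inequality bound it by $1/s_k+1/s_k=1/s_{k+1}$. In particular, $f_j^k/2\le w_j^k\le2f_j^k$ and $\|w_j^k\|_1\ge1/2$. This step holds for every denoiser.

**Step 2: averaging over the position.** For $1\le k\le K$, put
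$$\Phi_k=\sum_{j,c}\mathbb E\,\varphi_{s_k}\big(f_j^k(c),f_j^{k-1}(c)\big).$$
Given $\mathcal F_{j-1}$, the states $z\oplus x_{<j}^k$ and $z\oplus x_{<j}^{k-1}$ are fixed and aligned. The position $i_j$ is uniform among their $n-j+1\ge n/2$ masked positions. By (A.2), the conditional expectation of the terms with index $j$ is at most
$$\frac{2\Gamma}n\Big(1+\frac{d_H(x^k_{<j},x^{k-1}_{<j})}{s_k}\Big).$$
Summing over $j$ gives
$$\mathbb E\,d_H(x^k,x^{k-1})\le s_k\quad\Longrightarrow\quad\Phi_k\le\beta. \tag{A.4}$$

**Step 3: the refreshed entries.** Suppose an entry is refreshed at iteration $k$, where $1\le k<K$. Omit $j$ and $c$ from the notation. We have $|f^k-f^{k-1}|\ge f^{k-1}/s_k$, while (A.3) gives $|w^{k-1}-f^{k-1}|\le2f^{k-1}/s_k$. Hence
$$|w^k-w^{k-1}|\le3|f^k-f^{k-1}|=3s_k\,\varphi_{s_k}(f^k,f^{k-1}).$$
The other entries do not move. Applying Lemma 2.1 conditionally on $\mathcal G_j$,
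$$\mathbb E\,d_H(x^{k+1},x^k)\le4\sum_j\mathbb E\|w_j^k-w_j^{k-1}\|_1\le12s_k\Phi_k .$$
Initially $d_H(x^1,x^0)\le d\le s_1$. Since $12\beta\le1/2$, induction with (A.4) proves the first claim. It also gives $\Phi_k\le\beta$ for all $k\le K$.

**Step 4: the ignored entries.** For a random array $v=(v_j(c))$, write $\|v\|^2=\sum_{j,c}\mathbb E\,v_j(c)^2$.

A refreshed entry has $w^k=f^k$. For an ignored entry, $\varphi_{s_k}(f^k,f^{k-1})=\varphi_1(f^k,f^{k-1})$. In both cases, (A.1) gives
$$\big|\sqrt{w^k}-\sqrt{f^k}\big|\le\big|\sqrt{w^{k-1}}-\sqrt{f^{k-1}}\big|+\varphi_{s_k}(f^k,f^{k-1})^{1/2}.$$
Therefore $\|\sqrt{w^{K-1}}-\sqrt{f^{K-1}}\|\le(K-1)\sqrt\beta$. Since $s_K=2$ and $\varphi_1\le2\varphi_2$, we also have $\|\sqrt{f^K}-\sqrt{f^{K-1}}\|\le\sqrt{2\beta}$. Together these give
$$\|\sqrt{w^{K-1}}-\sqrt r\|\le(K+1)\sqrt\beta .$$

Finally, $\sqrt{q_j}$ is the unit vector nearest to $\sqrt{w_j^{K-1}}$, and $\sqrt{r_j}$ is a unit vector. Normalizing therefore at most doubles the distance, and
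$$\sum_j\mathbb E\,H(q_j,r_j)^2\le4(K+1)^2\beta\le1/16. \qquad ∎$$

## B Proofs of results in Section 4.3

### B.1 Proof of Lemma 4.3

Use the filtrations of Appendix A.2. The quantities $q_j,r_j,e_j,\alpha_{j-1}$ are $\mathcal G_j$-measurable, and $x_j$ has law $q_j$ given $\mathcal G_j$. Thus
$$\mathbb E[\alpha_j\mid\mathcal G_j]=\sum_c\min\{q_j(c),\alpha_{j-1}r_j(c)\}=\alpha_{j-1}-\bar e_j .$$

**The law of $J$.** We claim that, for $1\le j\le m$,
$$\mathbb P(J>j\mid\mathcal F_j)=\alpha_j,\qquad\mathbb P(J=j\mid\mathcal G_j)=\bar e_j. \tag{B.1}$$
The first identity holds for $j=m$ by construction. Suppose it holds for $j$. Given $\mathcal G_j$, all coins after coin $j$ then show tails with probability $1-\alpha_{j-1}+\bar e_j$. Coin $j$ is conditionally independent of them, because its bias is $\mathcal G_j$-measurable. This gives the second identity. Adding the two probabilities gives $\mathbb P(J>j-1\mid\mathcal G_j)=\alpha_{j-1}$, which completes the backward induction.

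**Exactness.** Fix a real function of the final string. Let $V(z')$ be its expectation under the sequential sampler started from $z'$. Let $V_j(c)$ be the value of $V$ after committing $x_{<j}$ and placing $c$ at $i_j$. Put $V_j=V_j(x_j)$ and $V_0=V(z)$.

The position $i_j$ is uniform, and $r_j$ is the prediction at $z\oplus x_{<j}$. Hence
$$V_{j-1}=\mathbb E\Big[\sum_cr_j(c)V_j(c)\,\Big|\,\mathcal F_{j-1}\Big].$$
Multiply by $\alpha_{j-1}$ and use $\alpha_{j-1}r_j=\min\{q_j,\alpha_{j-1}r_j\}+e_j$. This yields
$$\mathbb E[\alpha_{j-1}V_{j-1}]=\mathbb E[\alpha_jV_j]+\mathbb E\sum_ce_j(c)V_j(c).$$
Summing over $j$,
$$V(z)=\mathbb E[\alpha_mV_m]+\sum_{j=1}^m\mathbb E\sum_ce_j(c)V_j(c).$$
By (B.1), the right side is the expected value of $V$ after the block.

**Rejection probability.** Put $H_j=H(q_j,r_j)$ and $Y_j=\sqrt{r_j(x_j)/q_j(x_j)}-1$. Then
$$\mathbb E[Y_j\mid\mathcal G_j]=-H_j^2/2,\qquad\mathbb E[Y_j^2\mid\mathcal G_j]\le H_j^2 .$$
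The variables $g_j=1-\sqrt{\alpha_j}$ satisfy $g_0=0$ and $g_j=(g_{j-1}-\sqrt{\alpha_{j-1}}\,Y_j)_+$. Therefore
$$\mathbb E[g_j^2\mid\mathcal G_j]\le g_{j-1}^2+\big(g_{j-1}\sqrt{\alpha_{j-1}}+\alpha_{j-1}\big)H_j^2\le g_{j-1}^2+H_j^2 .$$
It follows that $\mathbb P(J\le m)=\mathbb E[1-\alpha_m]\le2\,\mathbb E g_m\le2(\sum_j\mathbb EH_j^2)^{1/2}$. ∎

### B.2 Proof of Theorem 4.4

There are at most $d$ blocks, so exactness follows by applying Lemma 4.3 repeatedly. By Theorem 4.2 and Lemma 4.3, each block commits all $m$ tokens with conditional probability at least $1/2$.

Write $m(n)$ for the block length with $n$ masked positions. It is nondecreasing and at least $n/(2M)$. Define
$$\Psi(n)=\sum_{l=1}^n\frac1{m(l)}\le2M(1+\ln d).$$
A block that commits all its tokens decreases $\Psi$ by at least one. The expected number of blocks is therefore at most $2\Psi(d)$. By Hoeffding's inequality, $\lceil4\Psi(d)+8\ln(1/\delta)\rceil$ blocks suffice with probability at least $1-\delta$. Each block takes $K+1$ rounds, which gives both round bounds.

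A block makes $(K+1)m$ queries and commits at least $m/2$ tokens in expectation. The expected total number of queries is thus at most $2(K+1)d$. ∎

## C Proofs of results in Section 4.4

For two laws on $\{\pm1\}$ with means $b,b'\in[-1/2,1/2]$, we use
$$H^2\le\tfrac13(b-b')^2,\qquad\mathrm{KL}\le\tfrac43(b-b')^2. \tag{C.1}$$
The first bound holds because the square-root vector has squared speed $1/(4(1-b^2))$ in $b$. The second follows from $\mathrm{KL}\le\chi^2$. We write $[v]_a^b$ for $v$ clipped to $[a,b]$.

### C.1 The hidden tube

Let $\ell=\lceil32\ln(Qd)\rceil$. Let $R,T$ be positive integers with
$$RT\le d/4,\qquad T\ge(128\ell)^2. \tag{C.2}$$
Set
$$A=64\ell/\sqrt T\le1/2,\qquad u=\sqrt T/8 .$$

Fix disjoint groups $B_1,\dots,B_\ell$ of $\lfloor d/(2\ell)\rfloor$ positions each. Let $P$ be the set of remaining positions, so that $|P|\ge d/2$. For a state $z$, let $t(z)$ be the number of revealed tokens and let $y_a(z)=\sum_{i\in B_a}z_i$.

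Given $\xi_1,\dots,\xi_R\in\{\pm1\}^\ell$, define a path, a deviation and a cutoff by
$$\gamma(t)=16u\sum_{r=1}^R\Big[\frac tT-(r-1)\Big]_0^1\,\xi_r,\qquad\Delta(z)=y(z)-\gamma(t(z)),\qquad\chi(z)=\Big[2-\frac{\|\Delta(z)\|_1}{2\ell u}\Big]_0^1 .$$
The denoiser on the groups is
$$b_i(z)=-A\,\chi(z)\,\big[\Delta_a(z)/u\big]_{-1}^1\qquad(i\in B_a).$$
This formula defines $b_i(z)$ whether or not $i$ is masked. The biases on $P$ are chosen later and do not affect the next three lemmas.

**Lemma C.1 (Regularity).** For any two states at distance $D$,
$$|\chi(z)-\chi(z')|\le\frac{3D}{2\ell u},\qquad\sum_{i\notin P}|b_i(z)-b_i(z')|\le1152\,\frac dT\,D .$$

*Proof.* We have $\|y(z)-y(z')\|_1\le2D$ and $|t(z)-t(z')|\le D$. The path has $\ell_1$ speed at most $2\ell/\sqrt T\le1$. Thus $\|\Delta(z)-\Delta(z')\|_1\le3D$, which proves the first bound. The sum is at most
$$A\Big(\frac d2\cdot\frac{3D}{2\ell u}+\frac d{2\ell}\cdot\frac{3D}u\Big)=\frac{9AdD}{4\ell u},$$
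and $A/(\ell u)=512/T$. ∎

**Lemma C.2 (The sequential sampler stays in the tube).** With probability at least $1-e^{-\ell}$, the sequential trajectory satisfies $\chi(z_t)=1$ for all $0\le t\le d$.

*Proof.* Call time $t$ *depleted* if $t<RT$ and some group has fewer than $d/(8\ell)$ masked positions. Each group has size $N\ge d/(4\ell)\ge128^2\ell$. By time $RT\le d/4$, at most a quarter of it is revealed in expectation. Hoeffding's inequality for sampling without replacement bounds the probability of any depleted time by $\ell e^{-N/8}$.

Let $\tau$ be the first time that is depleted or has $\|\Delta(z_t)\|_\infty>2u$, with $\tau=d$ if there is none. For $t<\tau$ we have $\chi(z_t)=1$. Fix a group $a$ and a sign $\varsigma$, and put
$$\lambda=A/2,\qquad Z_t=\exp\big(\lambda\varsigma\Delta_a(z_t)\big).$$

Suppose $t<\tau$ and $\varsigma\Delta_a(z_t)\ge u$. Let $\omega$ be the fraction of masked positions that lie in $B_a$. The increment $X$ of $\varsigma y_a$ satisfies
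$$\mathbb E[e^{\lambda X}\mid z_t]=1+\omega(\cosh\lambda-1-A\sinh\lambda)\le1+\omega(\lambda^2-A\lambda)\le e^{-\omega A^2/4}.$$
If $t<RT$, then $\omega\ge1/(8\ell)$, and $\gamma_a$ moves by $2/\sqrt T=A/(32\ell)$. This movement contributes a factor of at most $e^{A^2/(64\ell)}$. If $t\ge RT$, the path does not move. In both cases $\mathbb E[Z_{t+1}\mid z_t]\le Z_t$.

If instead $\varsigma\Delta_a(z_t)<u$, then $Z_{t+1}\le e^{\lambda(u+2)}$. Summing over steps gives $\mathbb EZ_\tau\le(d+1)e^{\lambda(u+2)}$. Since $\lambda u=4\ell$ and $\lambda\le1/4$, Markov's inequality gives
$$\mathbb P\big(\varsigma\Delta_a(z_\tau)>2u\big)\le2(d+1)e^{-4\ell}.$$
The total failure probability is at most $4\ell(d+1)e^{-4\ell}+\ell e^{-N/8}\le e^{-\ell}$. ∎

**Lemma C.3 (The next turn is hidden).** Fix $z$ with $t(z)\ge rT$, and fix every $\xi_{r'}$ with $r'\ne r$. For uniform $\xi_r$, we have $\mathbb P(\chi(z)>0)\le e^{-\ell/8}$.

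*Proof.* For each $a$, the two possible values of $\Delta_a(z)$ are $32u$ apart. The events $|\Delta_a(z)|\ge16u$ are therefore independent, and each has probability at least $1/2$. If $\chi(z)>0$, then $\|\Delta(z)\|_1<4\ell u$, so fewer than $\ell/4$ of them occur. Apply Hoeffding's inequality. ∎

### C.2 Proof of Theorem 4.5

Take $T=\lfloor d/(4R)\rfloor\ge d/(8R)$, and set $b_i=0$ on $P$. For small enough $c$, condition (C.2) holds. The two regularity bounds follow from the value of $A$ and Lemma C.1.

Draw $\xi_1,\dots,\xi_R$ independently and uniformly, and fix the algorithm's randomness. Pad the algorithm to $R-1$ rounds and regard its output as a single query in round $R$.

Define an *ideal run* that answers a round-$r$ query $z$ with $b(z)\,\mathbf 1\{t(z)<rT\}$. These answers depend only on $\xi_1,\dots,\xi_r$. The ideal queries in round $r$ therefore depend only on $\xi_1,\dots,\xi_{r-1}$.

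By Lemma C.3, except with probability
$$RQe^{-\ell/8}\le d^{-3},$$
every ideal round-$r$ query with $t(z)\ge rT$ has $\chi(z)=0$. On this event all ideal answers are correct, so the real and ideal runs coincide. The output has $t=d\ge RT$, and hence has $\chi=0$.

Average over the algorithm's randomness. For some fixed $\xi$, the real output has $\chi=0$ with probability at least $1-d^{-3}$. By Lemma C.2, a sample of $\nu_\pi$ has $\chi=1$ with probability at least $1-e^{-\ell}$. The total variation distance is at least $1-1/d$. ∎

### C.3 Proof of Corollary 4.6

The upper bound follows from Proposition 4.1 and Theorem 4.4, or from the sequential sampler when $R_\star=d$.

For the lower bound, write $\Lambda=\ln(Qd)$ and apply Theorem 4.5 with $R=\lfloor cR_\star/\Lambda^2\rfloor$. We may assume $R\ge1$.

Suppose first that $\varepsilon\ge R_\star/2$. By (C.1), the hard denoiser is $dA^2$-close to the constant uniform denoiser. We have $dA^2=O(R\Lambda^2)$, which is at most $\varepsilon$ for small $c$.

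Otherwise, $R\Lambda^2\le2c\,L^{2p/(p+1)}d^{(p-1)/(p+1)}$. For aligned states at distance $D$, and a universal constant $C'$,
$$\sum_iH_i^p\le(2A)^{p-1}CR\,D\le(C'R\Lambda^2)^{(p+1)/2}\,d^{-(p-1)/2}\,D .$$
This is at most $L^pD$ when $2cC'\le1$. In both cases the hard denoiser belongs to the class. ∎

### C.4 Proof of Theorem 4.7

Take
$$T=\lceil(\ell d)^{2/3}\rceil,\qquad R=\lfloor\delta d/T\rfloor,\qquad\theta=\sqrt{\ell d},\qquad t_0=\lceil\delta d\rceil .$$
Since $\ell=O(d^{1/3})$, we have $A=o(1)$, $T=o(d)$ and $\theta=o(d)$. Also $At_0$ has order $\delta(\ell d)^{2/3}$. For large $d$, condition (C.2) therefore holds, and
$$(R+1)T\le2t_0,\qquad4t_0\le d/4,\qquad At_0\ge16\theta .$$
For small $c$, the algorithm uses fewer than $R$ rounds.

Choose a secret $\sigma\in\{\pm1\}^P$. Let $\mu$ be the product distribution with mean $\sigma_i/2$ on $P$ and mean zero elsewhere. Put
$$v(z)=\sum_{i\in P}\sigma_iz_i,\qquad\psi(v)=\min\Big\{\frac12,\sqrt{\frac{12(v-\theta)_+}{\delta d}}\Big\},\qquad h(z)=\chi(z)\Big[\frac{t(z)}T-R\Big]_0^1 .$$
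For $i\in P$, set $b_i(z)=\sigma_i\,g(z)$, where $g(z)=\max\{Ah(z),\psi(v(z))\}$. The end of the tube thus releases a weak bias towards $\sigma$, which $\psi$ amplifies.

**Regularity.** Consider states at distance $D$, and note that $Ad/T\le64$. By Lemma C.1, the squared changes outside $P$ sum to at most $2304\,AdD/T=O(D)$.

The change in $h$ is at most $\min\{1,2D/(\ell u)\}$, and the squared change in $\psi$ is at most $24D/(\delta d)$. The squared changes on $P$ therefore sum to at most
$$\frac{2dA^2D}{\ell u}+\frac{24D}\delta=\Big(1024\frac{Ad}T+\frac{24}\delta\Big)D .$$
By (C.1), $\pi$ is $C\delta^{-1/2}$-Lipschitz in $\ell_2$.

**The sequential sampler is close to the data.** Write $v(z_t)=G_t+N_t$, where $G_t$ is the accumulated conditional drift and $N_t$ is a martingale. The drift is nonnegative. For $t\le d/4$, at least a quarter of the masked positions lie in $P$, so $G_{t+1}-G_t\ge g(z_t)/4$.

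The maximal Azuma–Hoeffding inequality gives $\min_tN_t\ge-\theta$ except with probability $e^{-\ell/2}$. Work on this event and on the event of Lemma C.2.

For $t\ge2t_0$ we have $g(z_t)\ge A$, so $G_{3t_0}\ge At_0/4\ge4\theta$. For all $t\ge3t_0$ it follows that $v(z_t)-\theta\ge G_t/2$. While $3t_0\le t<4t_0$ and $G_t<\delta d/24$, this gives
$$G_{t+1}\ge G_t+\kappa\sqrt{G_t},\qquad\kappa=\sqrt{3/(8\delta d)} .$$
Since $\kappa\le3\sqrt{G_t}$, each such step increases $\sqrt{G_t}$ by at least $\kappa/3$. As $t_0\kappa/3\ge\sqrt{\delta d/24}$, we obtain $G_{4t_0}\ge\delta d/24$. Hence $g(z_t)=1/2$ for all $t\ge4t_0$.

Couple the sequential sampler to $\mu$ one token at a time. Two tokens disagree with probability half the difference of their means. Therefore
$$W_1(\nu_\pi,\mu)\le Ad/2+t_0+d\,(e^{-\ell}+e^{-\ell/2})\le2\delta d .$$

**The loss is small.** Along a trajectory of $\mu$, the drift of $v$ is nonnegative, and it is at least $1/8$ in each of the first $t_0$ steps. Except with probability $e^{-\ell/2}$, every $t\ge t_0$ then satisfies
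$$v(z_t)-\theta\ge\delta d/8-2\theta\ge\delta d/48 .$$
At these times the predictions on $P$ are exact. By (C.1), each prediction on $P$ costs at most $1/3$, and each other prediction costs at most $4A^2/3$. Hence $\mathcal E(\mu,\pi)\le t_0/3+o(d)\le\delta d$.

**The algorithm is far from the data.** Draw $\xi$ and $\sigma$ independently and uniformly. Use the ideal run of Appendix C.2, answering zero on $P$. This run is independent of $\sigma$, so each of its queries has $v(z)>\theta$ with probability at most $e^{-\ell/2}$.

An ideal answer in round $r$ is correct if $v(z)\le\theta$ and either $t(z)<rT$ or $\chi(z)=0$. By Lemma C.3, the two runs therefore coincide and the output satisfies $v\le\theta$, except with probability
$$RQ\,(e^{-\ell/8}+e^{-\ell/2})\le1/d .$$
For some fixed $(\xi,\sigma)$, the output $X$ thus has $\mathbb E\,v(X)\le\theta+1$, whereas $\mathbb E_\mu v=|P|/2\ge d/4$. The function $v$ is $2$-Lipschitz in Hamming distance, so
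$$W_1(\mathrm{output},\mu)\ge(d/4-\theta-1)/2\ge d/9. \qquad ∎$$

### C.5 Proof of Proposition 4.8

Pair the positions, and let the data be uniform over strings in which partners are equal. The exact denoiser copies a revealed partner and otherwise returns a fair coin. We use this rule on all states. Its $\ell_1$ sensitivity is $2$.

Replace each fair coin by a coin of mean $a\,\eta(z)$, where $a=\sqrt{\varepsilon/d}$ and $\eta$ is a uniformly random sign function on states. By (C.1), the new denoiser is $\varepsilon$-close to the exact one.

For binary tokens, a seed acts as a uniform threshold in $[0,1]$. Call a step *sensitive* if it reveals the first token of a pair and its threshold is within $a/2$ of $1/2$. At such a step, the token equals the value of $\eta$ at the current state. The number $N$ of sensitive steps has law $\mathrm{Bin}(d/2,a)$. By Chernoff's bound, $N\ge\sqrt{\varepsilon d}/4$ except with probability $e^{-\sqrt{\varepsilon d}/16}$. Fix an order and seeds for which this holds, and put $g=\lceil3\log_2(Qd)\rceil$. Then $Rg\le N$.

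Generate $\eta$ from a uniform sign function $\eta_0$ and independent uniform signs $\zeta_1,\dots,\zeta_N$ as follows. Follow the trajectory whose sensitive tokens are $\zeta_1,\dots,\zeta_N$. At the state just before the $j$-th sensitive step, overwrite $\eta_0$ with $\zeta_j$. These states are distinct, and the $j$-th depends only on $\zeta_{<j}$, so the resulting function is uniform.

In an ideal run, answer round $r$ using only the first $rg$ overwrites. Its round-$r$ queries are then independent of $\zeta_{(r-1)g+1},\dots,\zeta_{rg}$. An ideal answer can be wrong only if the query displays these $g$ signs at their known positions, which has probability at most $2^{-g}$. A correct output, regarded as a query in round $R$, must do the same. The success probability is therefore at most $RQ\,2^{-g}\le1/d$. Averaging over the order and seeds, and then fixing $\eta$, completes the proof. ∎

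**Remark.** On this example, the failure to converge is visible in the samples. Run ordinary Picard iteration on one block of length $d$. The later token of each pair in $x^{k+1}$ copies the earlier token in $x^k$. If both iterates have equal partners throughout, then $x^{k+1}=x^k$, and this fixed point is the sequential output. Until convergence, at least one of any two consecutive iterates therefore lies outside the support of both the model and the data.
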